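# The Duration of the Linear Phase in the Learning Dynamics of Two-Layer Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network trained on high-dimensional data often behaves at first like a linear model of its input. Hu, Xiao, Adlam and Pennington (2020) proved this for two-layer networks up to training time of order $d\log d$, where $d$ is the input dimension, provided the width is polynomially larger than $d$. We determine how long this phase lasts. When the first layer of a network of width $m$ is trained on $n$ samples, the same linear model remains accurate until time
$$\min\{n,\ d\sqrt m,\ d^2\},$$
up to logarithmic factors. The result holds for the same input distributions, activations (including ReLU) and learning rates, at every width, and for all bounded labels at once. A converse theorem shows that this horizon is optimal up to logarithmic factors, for every polynomial scaling of $n$ and $m$. We also extend the horizon when the second layer or both layers are trained, and lower the width needed in those cases from more than $d^2$ to nearly $d$.

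## 1 Introduction

Neural networks can fit very complicated functions, yet gradient descent often returns simple ones. One proposed explanation is that training passes through simple functions before it reaches complicated ones. Nakkiran et al. (2019) observed that a linear classifier accounts for most of what a network has learned early in training.

Hu et al. (2020) turned this observation into a theorem. Call the product of the learning rate and the number of iterations the *training time*. They showed that a two-layer network follows an explicit linear model up to time $c\,d\log d$, with mean squared discrepancy $d^{-\Omega(\alpha)}$. Their theorem assumes $n,m\gtrsim d^{1+\alpha}$ for some $\alpha\in(0,1/4)$, and $m\gtrsim d^{2+\alpha}$ if both layers are trained. On well-conditioned data, $d\log d$ is about the time the linear model needs to converge. The theorem therefore leaves open how long the network stays linear afterwards, and what ends the phase.

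We answer these questions for first-layer training. Up to logarithmic factors, the worst-case duration of the linear phase is
$$\tau_*:=\min\{n,\ d\sqrt m,\ d^2\}.\tag{1}$$
Each term has its own cause. At time $n$ the network starts to memorize individual labels. At time $d^2$ the tangent kernel starts to fit quadratic functions. At time $d\sqrt m$ the neurons start to align with a hidden direction.

The table compares the guarantees. The third column assumes $n\ge d\log^5d$ and gives a width at which the discrepancy vanishes. The last column omits logarithms.

| Layers trained | Width for time $c\,d\log d$, Hu et al. | Width for time $d\log d$, here | Horizon here |
|---|---|---|---|
| First | $d^{1+\alpha}$ | $\log^6d$ | $\min\{n,d\sqrt m,d^2\}$, optimal |
| Second | $d^{2+\alpha}$ ($d^{1+\alpha}$ for centered activations) | $d\log^5d$ | $\min\{n,m,d^2\}$ |
| Both | $d^{2+\alpha}$ | $d\log^6d$ | $\min\{n,m,\sqrt{md},d^2\}$ |

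The earlier proof multiplies an error in the Neural Tangent Kernel (NTK) by the training time. Its bound on the normalized kernel error is at best $d^{-5/4}$, so it cannot pass time $d^{5/4}$ at any width or sample size. We compare Jacobians instead, which costs only the square root of the time. The main work is to show that the Jacobian stays close to an isometric copy of the linear feature matrix throughout a large ball. Our bound for this is as strong for ReLU as for smooth activations.

**Related work.** The setting and the linear models come from Hu et al. (2020), whose theorems are the strongest we know of in this setting. Linearization in the parameters goes back to Jacot et al. (2018) and Chizat et al. (2019). Boix-Adserà and Littwin (2023) showed that a Jacobian error $\epsilon$ costs only $\epsilon\sqrt T$ by time $T$, for gradient flow on models with Lipschitz Jacobian. Our Theorem B.1 is a version of their principle for discrete steps and discontinuous Jacobians.

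For a fixed kernel on spherical data, the scales $n$ and $d^2$ appear in Ghosh et al. (2022), who build on Ghorbani et al. (2021). Montanari and Zhong (2022) relate the finite-width tangent model to polynomial regression when $md\gg n$. Polynomial approximations of kernel matrices are studied by El Karoui (2010) and Kaushik et al. (2025). Our expansion at initialization follows this line of work, which concerns features that do not move.

Geiger et al. (2020) identified, by experiments and scaling arguments, a time proportional to $\sqrt m$ at which linearization fails. Bai and Lee (2020) studied the quadratic term of the network. The exponential alignment used in our converse is familiar from single-index models (Ben Arous et al., 2021). Other analyses of early feature learning treat one or two large steps (Ba et al., 2022; Moniri and Hassani, 2026) or infinite-width population dynamics (Berthier et al., 2023; Gerbelot and Mourrat, 2026). Ji and Telgarsky (2020) obtain polylogarithmic width for classification under a margin condition.

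Counting sign changes to control a ReLU Jacobian is standard; see Oymak and Soltanolkotabi (2020). We combine it with a device from covariance estimation, in which the few samples with a large projection are treated separately (Adamczak et al., 2010).

**Paper organization.** Section 2 fixes notation. Section 3 states the approximation theorems, Section 4 states the converse, and Section 5 lists what remains open. The appendices contain the proofs.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\odot$ for the entrywise product. The variable $g$ is standard normal. The sample average is $\mathbb E_n$, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. The $L^2$ norm under the input distribution is $\|\cdot\|_{\mathcal D}$.

Throughout, $d$ is large, $d\le n\le d^{O(1)}$, and
$$N:=\min\{n,d^2\}.$$
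As in Hu et al., "with high probability" means with any prescribed constant probability below one. The constants $c,C$ and those hidden in $\lesssim$ and $O(\cdot)$ depend only on that probability, on the activation, and on the constants in the assumptions.

**Normalization.** We identify a function $F$ on the sample with the vector $n^{-1/2}(F(x_i))_{i\le n}$, and treat the labels in the same way. Jacobians and feature matrices also carry the factor $n^{-1/2}$. The data matrix $X\in\mathbb R^{n\times d}$ does not.

## 3 Two-Layer Neural Networks

For even $m$, the network and the loss are
$$f(x;W,v)=\frac1{\sqrt m}\sum_{r=1}^m v_r\,\phi\big(w_r^\top x/\sqrt d\big),\qquad L=\tfrac12\|f-y\|_n^2,$$
where $|y_i|\le1$. The initialization is symmetric. For $r\le m/2$, draw $w_r\sim\mathcal N(0,I_d)$ and a uniform sign $v_r$, all independent of each other and of the inputs. Then set $w_{r+m/2}=w_r$ and $v_{r+m/2}=-v_r$. Gradient descent uses learning rate $\eta_1$ for $W$ and $\eta_2$ for $v$. We write $f_t$ for the network after $t$ steps, so $f_0=0$.

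The two assumptions are those of Hu et al.

**Assumption 3.1 (inputs).** The inputs are i.i.d. copies of $x=\Sigma^{1/2}\bar x\sim\mathcal D$, where $\operatorname{Tr}\Sigma=d$ and $\|\Sigma\|\lesssim1$. The coordinates of $\bar x$ are independent and $O(1)$-subgaussian, with mean zero and variance one.

**Assumption 3.2 (activation).** Either $\phi$ is *smooth*, meaning that $\phi'$ and $\phi''$ are bounded, or $\phi(z)=\max\{z,0\}+a\min\{z,0\}$ for a constant $a$, with the convention $\phi'(0)=1$.

In both cases $\phi'$ is bounded and
$$|\phi'(z+s)-\phi'(z)|\lesssim|s|+\mathbf 1\{|z|\le|s|\}.\tag{2}$$

Let $\rho(x)=\|x\|/\sqrt d$ and $\rho_i=\rho(x_i)$. Let $S$ be the Gram matrix of the unit vectors $x_i/\|x_i\|$. Let $G$ be the Gram matrix of the matrices $x_ix_i^\top-\Sigma$. For $E\subset[n]$, let $X_E$ consist of the rows of $X$ indexed by $E$.

**Claim 3.1.** For some $\ell\asymp\sqrt{\log d}$, the following hold with probability at least $1-d^{-10}$:

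1. $\max_i|\rho_i-1|\lesssim\sqrt{\log d/d}$.
2. $\|X\|^2\lesssim n$, and $\|X_E\|^2\le\ell^2d$ whenever $|E|\le d$.
3. $\|G\|/d^2+\|S^{\odot3}\|\lesssim n\log d/N$.

We now recall the linear models of Hu et al. Put
$$\zeta=\mathbb E\phi'(g),\quad\vartheta_0=\mathbb E\phi(g),\quad\vartheta_1=\mathbb E[g\phi'(g)],\quad\vartheta_2=\mathbb E[(\tfrac12g^3-g)\phi'(g)],\quad\nu=\vartheta_1\frac{\|\Sigma\|_F}{\sqrt d}.$$
With $q=\vartheta_0+\vartheta_1(\rho-1)+\vartheta_2(\rho-1)^2$, the features are
$$\psi_1(x)=\Big(\frac{\zeta x}{\sqrt d},\ \frac{\nu}{\sqrt d}\Big),\qquad\psi_2(x)=\Big(\frac{\zeta x}{\sqrt d},\ \frac\nu{\sqrt{2d}},\ q(x)\Big).$$
Let $f_t^{\rm lin}=\beta_1(t)^\top\psi_1+\beta_2(t)^\top\psi_2$ be trained from zero by gradient descent on the same loss, with learning rate $\eta_j$ for $\beta_j$. The choices $\eta_2=0$, $\eta_1=0$ and $\eta_1=\eta_2$ give their three models.

### 3.1 Training the First Layer

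When $\eta_2=0$, the model $f_t^{\rm lin}$ is an affine function of $x$.

**Theorem 3.2 (main theorem, first layer).** Let $\eta_2=0$ and $\eta_1\le cd$, and let $m$ be any even number. For $\tau=\eta_1t$, define
$$\mathcal E=\frac\tau n+\frac\tau{d^2}+\frac\tau{md}+\frac{\tau^2}{md^2}.$$
With high probability, for all labels in $[-1,1]^n$ and all $t$ such that $\mathcal E\log^3d\le c$,
$$\|f_t-f_t^{\rm lin}\|_n^2+\|f_t-f_t^{\rm lin}\|_{\mathcal D}^2\lesssim\mathcal E\log^3d.\tag{3}$$
In particular, the discrepancy is $O(\tau\log^3d/\tau_*)$ for all $\tau\le c'\tau_*/\log^3d$.

Under the earlier hypothesis $n,m\gtrsim d^{1+\alpha}$, the horizon is already polynomially longer than $d\log d$. It grows to nearly $d^2$ as $n$ and $m$ increase. At the earlier horizon, (3) gives $d^{-\alpha}\log^4d$, where the proof of Hu et al. gives $d^{-\alpha/4}$. Our population bound also needs no truncation of the squared error, and it has no term that grows as the learning rate decreases.

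On well-conditioned data, the theorem yields a long plateau.

**Corollary 3.3 (plateau).** Suppose also that $\lambda_{\min}(\Sigma)\gtrsim1$ and $n\ge Cd$. Let $f_*^{\rm lin}=\lim_tf_t^{\rm lin}$. With high probability, for all $\tau\le c'\tau_*/\log^3d$,
$$\|f_t-f_*^{\rm lin}\|_n^2+\|f_t-f_*^{\rm lin}\|_{\mathcal D}^2\lesssim e^{-c\tau/d}+\frac{\tau\log^3d}{\tau_*}.$$

#### 3.1.1 Proof Sketch of Theorem 3.2

Let $J_1$ be the Jacobian with respect to $W$, and let $\Psi_1$ be the feature matrix of $\psi_1$. We construct a matrix $U_1$ with orthonormal rows such that, up to logarithms and for every $W$,
$$\|J_1-\Psi_1U_1\|^2\lesssim\frac1n+\frac1{d^2}+\frac1{md}+\frac{\|W-W(0)\|_F^2}{md^2}.$$
The first three terms come from a Hermite expansion at initialization. The last rests on the fact that, in any direction, fewer than $d$ samples have a projection larger than $\ell$. On the remaining samples, a ReLU neuron can change sign only inside a thin slab. The centered indicators of these slabs form a matrix of small spectral norm.

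Since $U_1U_1^\top=I$, gradient descent with features $\Psi_1U_1$ reproduces the linear model exactly. By time $\tau$ the weights move by $O(\sqrt\tau)$, and the squared discrepancy is at most a constant times $\tau\sup\|J_1-\Psi_1U_1\|^2$. This gives $\mathcal E$.

### 3.2 Training the Second Layer or Both Layers

Theorem 3.2 is the case $\eta_2=0$ of the following result.

**Theorem 3.4 (main theorem, general learning rates).** Let $0\le\eta_1\le cd$ and $0\le\eta_2\le c$. If $\vartheta_0=0$, it suffices that $\eta_2\le cd/\log d$. For $\tau_j=\eta_jt$, define
$$\mathcal E=(\tau_1+\tau_2)\Big(\frac1n+\frac1{d^2}\Big)+\frac1m\Big(1+\frac{\tau_1}d\Big)\Big(\frac{\tau_1}d+\tau_2\Big).$$
With high probability, (3) holds for all labels in $[-1,1]^n$ and all $t$ such that $\mathcal E\log^3d\le c$.

Taking $\eta_1=0$ or $\eta_1=\eta_2$ gives the last two rows of the table. If $\eta_2\le\eta_1/d$, both layers can be trained with the full horizon $\tau_*$, even at polylogarithmic width.

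## 4 The End of the Linear Phase

The next theorem shows that neither a better analysis nor a different affine model can extend the horizon polynomially. It applies, for example, to softplus.

**Theorem 4.1 (converse).** Let $\mathcal D=\mathcal N(0,I_d)$, and let $\phi$ be smooth with $\vartheta_1\ne0$. Let $\eta_2=0$ and $0<\eta_1\le1$. Suppose that $d^{1+\alpha}\le n\le d^{O(1)}$ and $d^\alpha\le m\le d^{O(1)}$ for a constant $\alpha>0$. With high probability, there are labels in $[-1,1]^n$ and an iteration $t$ with $\eta_1t\lesssim\tau_*\log d$ such that
$$\inf_{p\ \rm affine}\|f_t-p\|_n\ge(\log d)^{-20}.$$

The labels are explicit. They are either random signs or a fixed even function of one coordinate, except when $N>d\sqrt m\log^{10}d$ and $n<d^2\log^5d$. In that region they are an even function of a direction chosen using the initial weights. Thus each of the three terms in (1) is necessary even for labels that are independent of the initialization.

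Theorems 3.2 and 4.1 together give the exact exponent of the horizon.

**Corollary 4.2 (critical exponent).** In the setting of Theorem 4.1, let $n\asymp d^{\alpha_1}$ and $m\asymp d^{\alpha_2}$, with $\alpha_1>1$ and $\alpha_2>0$. Consider the statement that $\|f_t-f_t^{\rm lin}\|_n^2\le d^{-\Omega(1)}$ for all bounded labels and all $\eta_1t\le d^s$. With high probability, it is true if
$$s<\min\{\alpha_1,\ 1+\alpha_2/2,\ 2\},$$
and false if $s$ is larger than this minimum.

## 5 Conclusion

For first-layer training, the worst-case duration of the linear phase is $\min\{n,d\sqrt m,d^2\}$ up to logarithms. Our converse rules out polynomially small error beyond this time, but it gives an inverse polylogarithmic separation rather than a constant one. It also leaves room for a longer phase with particular activations, such as those with $\vartheta_1=0$. We do not prove that the horizons for the other two training modes are optimal, and we do not treat deeper networks.

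# Appendices

Appendix A collects standard tools, and Appendix B compares two gradient descent trajectories. Appendices C and D prove the results of Sections 3 and 4.

## A Auxiliary Lemmas

**Lemma A.1 (Schur).** If $A,B$ are positive semidefinite, then $\|A\odot B\|\le\|A\|\max_iB_{ii}$.

**Lemma A.2 (Tropp, 2016, Theorem 5.1; Tropp, 2012, Theorem 1.1).** Let $Y=\sum_kY_k$ be a sum of independent positive semidefinite $p\times p$ matrices. Then
$$\mathbb E\|Y\|\lesssim\|\mathbb EY\|+\log(2p)\,\mathbb E\max_k\|Y_k\|.$$
If $\|Y_k\|\le R$ for all $k$, then for $s\ge6\|\mathbb EY\|$ and $s'=\lambda_{\min}(\mathbb EY)$,
$$\Pr[\|Y\|\ge s]\le p\,2^{-s/R},\qquad\Pr[\lambda_{\min}(Y)\le s'/2]\le p\,e^{-s'/(8R)}.$$

**Lemma A.3.** Fix $X$, and let $g_i=w^\top x_i/\|x_i\|$ with $w\sim\mathcal N(0,I)$. Suppose that the functions $\varphi_1,\dots,\varphi_n$ have no Hermite components of degree below $k$. Then
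$$\big(\mathbb E[\varphi_i(g_i)\varphi_j(g_j)]\big)_{ij}=S^{\odot k}\odot Q,$$
where $Q\succeq0$ and $Q_{ii}=\mathbb E\varphi_i(g)^2$.

*Proof.* The orthonormal Hermite polynomials satisfy $\mathbb E[H_l(g_i)H_{l'}(g_j)]=\mathbf 1\{l=l'\}S_{ij}^l$. Let $a_l\in\mathbb R^n$ list the degree-$l$ coefficients of the $\varphi_i$. Take $Q=\sum_{l\ge k}a_la_l^\top\odot S^{\odot(l-k)}$. ∎

**Lemma A.4.** Let $V$ have $p$ rows, all lying in a subspace $\mathcal H$ of dimension at least $p$. Let $\operatorname{def}(V)$ be the largest distance from $1$ of its $p$ singular values. There is a matrix $U$ with orthonormal rows in $\mathcal H$ such that $\|U-V\|=\operatorname{def}(V)$. Moreover, $\operatorname{def}$ is 1-Lipschitz, and $\operatorname{def}(V)^2\le\min\{e,e^2\}$ for $e=\|VV^\top-I\|$.

*Proof.* Take a singular value decomposition within $\mathcal H$ and replace every singular value by $1$. The other statements follow from Weyl's inequality and from $\max\{|s-1|,|s-1|^2\}\le|s^2-1|$ for $s\ge0$. ∎

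We also use two standard bounds (Vershynin, 2018, Theorems 4.4.5 and 4.6.1). Each holds with probability at least $1-2e^{-s^2}$.

- A $k\times d$ matrix with independent centered $O(1)$-subgaussian entries has norm $O(\sqrt k+\sqrt d+s)$.
- The empirical second moment matrix of $k$ independent centered isotropic $O(1)$-subgaussian vectors in $\mathbb R^d$ is within $O(b+b^2)$ of $I$, where $b=(\sqrt d+s)/\sqrt k$.

## B A General Comparison of Two Dynamics

Let $F$ be a vector-valued map with $F(0)=0$, and let $J$ be a matrix field such that
$$F(\theta')-F(\theta)=\int_0^1J(\theta+s(\theta'-\theta))(\theta'-\theta)\,ds.$$
Our networks satisfy this identity, including the piecewise linear ones. Indeed, along a segment each preactivation is either constant or vanishes at most once. For $\|y\|\le1$ and a fixed matrix $A$, consider
$$\theta_{t+1}=\theta_t+J(\theta_t)^\top(y-F(\theta_t)),\qquad\omega_{t+1}=\omega_t+A^\top(y-A\omega_t),\qquad\theta_0=\omega_0=0.$$

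**Theorem B.1.** Let $T\ge1$, $\|A\|\le1/2$ and $\epsilon\sqrt T\le1/10$. Suppose that $\|J(\theta)-A\|\le\epsilon$ whenever $\|\theta\|\le3\sqrt T$. Then for all $t\le T$,
$$\|\theta_t\|,\|\omega_t\|\le3\sqrt T,\qquad\|F(\theta_t)-A\omega_t\|\le4\epsilon\sqrt T.$$

*Proof.* Write $z_t=y-F(\theta_t)$, $J_t=J(\theta_t)$ and $p_t=J_t^\top z_t$. Let $\bar J_t$ be the average of $J$ on the segment from $\theta_t$ to $\theta_{t+1}$. Then $z_{t+1}=z_t-\bar J_tp_t$.

**Step 1: the parameters stay in the ball.** We show by induction that for $t\le T$,
$$\|z_t\|^2+\sum_{s<t}\|p_s\|^2\le1+32\epsilon^2t\le2.$$
Assume this for some $t<T$. Then $\|\theta_t\|\le\sqrt{2T}$ by Cauchy–Schwarz, and $\|p_t\|\le1.2$. Hence $\|\theta_{t+1}\|\le3\sqrt T$. It follows that $\|\bar J_t-J_t\|\le2\epsilon$ and $\|\bar J_t\|\le0.6$, so
$$\|z_{t+1}\|^2\le\|z_t\|^2-2\|p_t\|^2+8\epsilon\|p_t\|+\tfrac12\|p_t\|^2\le\|z_t\|^2-\|p_t\|^2+32\epsilon^2.$$
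This completes the induction. The special case $F(\theta)=A\theta$ bounds $\omega_t$.

**Step 2: the predictions stay close.** Let $K=AA^\top$ and $e_t=F(\theta_t)-A\omega_t$. Then
$$e_{t+1}=(I-K)e_t+A(J_t-A)^\top z_t+(\bar J_t-A)p_t.$$
Unroll this recursion. The last terms contribute at most $\epsilon\sum_s\|p_s\|\le\epsilon\sqrt{2T}$. For the middle terms, the block matrix $[A,(I-K)A,(I-K)^2A,\dots]$ has norm at most one, because $\sum_{j\ge0}(I-K)^{2j}K\preceq I$. They therefore contribute at most
$$\Big(\sum_{s<T}\|(J_s-A)^\top z_s\|^2\Big)^{1/2}\le2\epsilon\sqrt T.\qquad∎$$

## C Proofs for Section 3

### C.1 Jacobians and Their Approximations

Write $\Delta W=W-W(0)$ and $\Delta v=v-v(0)$. Let $\Psi_j$ be the feature matrix of $\psi_j$. The two Jacobians act on $B=(b_r)_r\in(\mathbb R^d)^m$ and $b\in\mathbb R^m$ by
$$(J_1B)(x)=\frac1{\sqrt{md}}\sum_rv_r\phi'\Big(\frac{w_r^\top x}{\sqrt d}\Big)b_r^\top x,\qquad(J_2b)(x)=\frac1{\sqrt m}\sum_rb_r\,\phi\Big(\frac{w_r^\top x}{\sqrt d}\Big).$$
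Define
$$U_1^0B=\frac1{\sqrt m}\sum_rv_r(0)\Big(b_r,\ \frac{b_r^\top\Sigma w_r(0)}{\|\Sigma\|_F}\Big).$$
Let $U_2^0$ be the matrix whose $r$th column is $m^{-1/2}\big(w_r(0),\chi(w_r(0)),1\big)$, where
$$\chi(w)=\frac{w^\top\Sigma w-d}{\sqrt2\,\|\Sigma\|_F}.$$
To leave room for orthonormalization when $m$ is small, append $d+2$ unused coordinates to $v$, and matching zero columns to $J_2$ and $U_2^0$. This does not change training.

**Proposition C.1.** There are matrices $U_1,U_2$ with orthonormal rows, depending only on the initialization, and a random variable $Z$ with $\mathbb EZ\lesssim\log^3d$, such that for all $(W,v)$,
$$\|J_1-\Psi_1U_1\|^2+\|J_1-\Psi_1U_1^0\|^2\le Z\epsilon_1^2,\qquad\|J_2-\Psi_2U_2\|^2\le Z\epsilon_2^2.$$
Here
$$\epsilon_1^2=\frac1N+\frac{1+\|\Delta v\|^2+\|\Delta W\|_F^2/d}{md},\qquad\epsilon_2^2=\frac1N+\frac{1+\|\Delta W\|_F^2/d}m.$$

We prove this through three lemmas. In them, $X$ is fixed and satisfies Claim 3.1, and expectations are over the initialization. A sum over the $m$ neurons of a function of $w_r(0)$ is twice a sum of $m/2$ independent terms.

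### C.2 The Jacobians at Initialization

**Lemma C.2.** At initialization,
$$\mathbb E\|J_1-\Psi_1U_1^0\|^2\lesssim\Big(\frac1N+\frac1{md}\Big)\log d,\qquad\mathbb E\|J_2-\Psi_2U_2^0\|^2\lesssim\Big(\frac1N+\frac1m\Big)\log d.$$

*Proof.* With $g_i=w^\top x_i/\|x_i\|$, define $R_1(w)\in\mathbb R^{n\times d}$ and $R_2(w)\in\mathbb R^n$ by their rows:
$$[R_1]_i=\frac{(\phi'(\rho_ig_i)-\zeta)x_i-\vartheta_1\Sigma w/\sqrt d}{\sqrt{nd}},$$
$$[R_2]_i=\frac1{\sqrt n}\Big(\phi(\rho_ig_i)-q(x_i)-\frac{\zeta w^\top x_i}{\sqrt d}-\frac{\vartheta_1}{2d}(w^\top\Sigma w-d)\Big).$$
The definitions give
$$(J_j-\Psi_jU_j^0)(J_j-\Psi_jU_j^0)^\top=\frac1m\sum_rR_j(w_r)R_j(w_r)^\top.\tag{4}$$

We first show that $\|\mathbb ER_jR_j^\top\|\lesssim\log d/N$. Let $c_l(\rho)$ and $\tilde c_l(\rho)$ be the Hermite coefficients of $\phi'(\rho\,\cdot)$ and $\phi(\rho\,\cdot)$. Differentiating the Gaussian density shows that they are smooth near $\rho=1$, with
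$$c_0=\zeta+O(|\rho-1|),\qquad c_1=\vartheta_1+O(|\rho-1|),\qquad\tilde c_0=q+O(|\rho-1|^3).$$
Integration by parts gives $\tilde c_1=\rho c_0$ and $\tilde c_2=\rho c_1/\sqrt2$.

Fix a unit vector $z\in\mathbb R^n$ and set
$$p=\frac1{\sqrt{nd}}\sum_iz_i(c_0(\rho_i)-\zeta)x_i,\qquad M=\frac1{d\sqrt n}\sum_iz_i\Big(\frac{c_1(\rho_i)}{\rho_i}x_ix_i^\top-\vartheta_1\Sigma\Big).$$
Claim 3.1 gives $\|p\|^2\lesssim\log d/d^2$. Splitting $x_ix_i^\top$ into $x_ix_i^\top-\Sigma$ and $\Sigma$ gives
$$\|M\|_F^2\lesssim\frac{\|G\|}{nd^2}+\frac{\log d}d\cdot\frac{\|\Sigma\|_F^2}{d^2}\lesssim\frac{\log d}N.$$
The Hermite expansions in $w$ are
$$R_1^\top z=p+Mw+(\text{degrees}\ge2),$$
$$R_2^\top z=O\big((\log d/d)^{3/2}\big)+p^\top w+\tfrac12\langle M,ww^\top-I\rangle+(\text{degrees}\ge3).$$
By Lemmas A.3 and A.1, each tail has second moment $O(\|S^{\odot3}\|/n)$. For $R_1$, the third factor of $S$ comes from $x_i^\top x_j/d=\rho_i\rho_jS_{ij}$. Claim 3.1 now gives $\mathbb E\|R_j^\top z\|^2\lesssim\log d/N$, as required.

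Next, $\|X\|^2\lesssim n$ implies
$$\|R_1(w)\|^2\lesssim\frac{1+\|w\|^2/d}d,\qquad\|R_2(w)\|^2\lesssim1+\frac{\|w\|^4}{d^2}.$$
Also $\mathbb E\max_r\|w_r\|^{2k}\lesssim(d+\log m)^k$ for $k=1,2$. Apply Lemma A.2 to (4). Since $\log^2m\lesssim m$, the terms containing $\log m$ contribute $O(\log d/d^2)$. ∎

**Lemma C.3.** There are $U_1,U_2$ with orthonormal rows, depending only on the initialization, such that
$$\mathbb E\|U_1-U_1^0\|^2\lesssim\frac1m,\qquad\mathbb E\|\Psi_1(U_1-U_1^0)\|^2\lesssim\frac1{md},\qquad\mathbb E\|\Psi_2(U_2-U_2^0)\|^2\lesssim\frac1m.$$

*Proof.* The upper left block of $U_1^0U_1^{0\top}$ is $I_d$. The off-diagonal block is the average of $\Sigma w_r/\|\Sigma\|_F$, and the last entry is the average of $\|\Sigma w_r\|^2/\|\Sigma\|_F^2$. Computing variances gives $\mathbb E\|U_1^0U_1^{0\top}-I\|^2\lesssim1/m$. Lemma A.4 and $\|\Psi_1\|^2\lesssim1/d$ give the first two bounds.

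For $U_2$, we keep the last row of $U_2^0$, which is a unit vector. Let $\mathcal H$ be its orthogonal complement, and let $V^0$ consist of the other $d+1$ rows.

The vector $(w,\chi(w))$ is centered and isotropic, with $\mathbb E[\chi^2\|w\|^2]\lesssim d$ and $\mathbb E\chi^4\lesssim1$. Use the covariance bound of Appendix A for the Gaussian block, and variances for the other entries. This gives
$$\mathbb E\|V^0V^{0\top}-I\|^2\lesssim d/m+(d/m)^2.$$
Hence $\mathbb E\operatorname{def}(V^0)^2\lesssim d/m$ by Lemma A.4.

Project the rows of $V^0$ onto $\mathcal H$ to obtain $V^1$. Then $\|V^1-V^0\|$ is the norm of the average of the vectors $(w_r,\chi(w_r))$, so its second moment is $2(d+1)/m$. Lemma A.4 applied to $V^1$ gives $V$ with orthonormal rows in $\mathcal H$ and $\mathbb E\|V-V^0\|^2\lesssim d/m$.

Take $V$ as the first $d+1$ rows of $U_2$. The product $\Psi_2(U_2-U_2^0)$ involves only the first $d+1$ columns of $\Psi_2$. These form a matrix of squared norm $O(1/d)$, which gives the third bound. ∎

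### C.3 Perturbation of the Jacobians

**Lemma C.4.** There is a random variable $Z'$ with $\mathbb EZ'\lesssim\log^3d$ such that for all $W$,
$$\|J_1(W,v(0))-J_1(W(0),v(0))\|^2\le Z'\Big(\frac1N+\frac1{md}+\frac{\|\Delta W\|_F^2}{md^2}\Big).$$

*Proof.* For every vector $b$, fewer than $d$ indices satisfy $|b^\top x_i|>\ell\|b\|$. Otherwise $d$ such indices would contradict Claim 3.1(2). Call these indices *exceptional* for $b$.

Fix $W$, and fix $B$ with $\sum_r\|b_r\|^2=1$. Let $\sigma_r=\|w_r-w_r(0)\|/\sqrt d$, and let
$$D_{ir}=\phi'(w_r^\top x_i/\sqrt d)-\phi'(w_r(0)^\top x_i/\sqrt d).$$
We must bound the norm of the vector with entries
$$\frac1{\sqrt{nmd}}\sum_rv_r(0)D_{ir}\,b_r^\top x_i.$$
Let $E_r$ be the set of indices that are exceptional for $b_r$ or for $w_r-w_r(0)$.

*Pairs with $i\in E_r$.* We have $\|X_{E_r}\|^2\le2\ell^2d$ and $|D_{ir}|\lesssim1$. By the triangle inequality over $r$, these pairs contribute a vector of norm at most
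$$\frac{C\ell\sqrt d}{\sqrt{nmd}}\sum_r\|b_r\|\lesssim\frac\ell{\sqrt n}.$$

*Pairs with $i\notin E_r$.* Let $g_{ir}=w_r(0)^\top x_i/\|x_i\|$. For each power of two $\lambda\in[d^{-1/2},1]$, define the $n\times m$ matrix
$$Y^\lambda_{ir}=\mathbf 1\{|g_{ir}|\le\lambda\}-\Pr[|g|\le\lambda].$$
Set $Y^\lambda=0$ for $\lambda>1$. These matrices do not depend on $W$ or $B$.

Let $\lambda_r$ be the smallest power of two that is at least $\max\{2\ell\sigma_r,d^{-1/2}\}$. For $i\notin E_r$, the preactivation changes by at most $\ell\sigma_r$. Using (2), $\rho_i\ge1/2$ and $\Pr[|g|\le\lambda]\le\lambda$, we obtain
$$|D_{ir}\,b_r^\top x_i|\lesssim\ell\,(2\lambda_r+Y_{ir}^{\lambda_r})\,\|b_r\|.$$
Sum over all $r$, group the neurons by the value of $\lambda_r$, and apply Cauchy–Schwarz. The squared norm contributed by these pairs is at most a constant times
$$\frac{\ell^2}{md}\Big(\sum_r\lambda_r^2+\frac1n\sum_\lambda\|Y^\lambda\|^2\Big),\qquad\text{where}\quad\sum_r\lambda_r^2\lesssim\frac{\ell^2\|\Delta W\|_F^2+m}d.$$

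By Lemmas A.3 and A.1, each column of $Y^\lambda$ has covariance of norm at most $\|S\|\lesssim n/d$. Each column also has squared norm at most $n$. Lemma A.2 therefore gives
$$\mathbb E\|Y^\lambda\|^2/n\lesssim m/d+\log d.$$
There are $O(\log d)$ values of $\lambda$ with $Y^\lambda\ne0$, and $\ell^2\asymp\log d$. The lemma follows. ∎

*Proof of Proposition C.1.* On the event of Claim 3.1, boundedness of $\phi'$ and $\|X\|^2\lesssim n$ give
$$\|J_1(W,v)-J_1(W,v(0))\|\lesssim\frac{\|\Delta v\|}{\sqrt{md}},\qquad\|J_2(W)-J_2(W(0))\|_F\lesssim\frac{\|\Delta W\|_F}{\sqrt{md}}.$$
Let $Z$ be the smallest number for which the inequalities of the proposition hold. These two bounds and Lemmas C.2–C.4 show that the event contributes $O(\log^3d)$ to $\mathbb EZ$.

Off the event, bound the Jacobians and feature matrices by their Frobenius norms. This gives
$$Z\lesssim d^2(1+\max_i\rho_i)^4\big(1+\|W(0)\|_F^2/m\big).$$
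The right side has $L^2$ norm $O(d^3)$, and the event fails with probability at most $d^{-10}$. By Cauchy–Schwarz, the remaining contribution is $O(d^{-2})$. ∎

### C.4 Proof of Theorems 3.2 and 3.4

Let $\bar Z=\mathbb E[Z\mid W(0),v(0)]$. By Markov's inequality, with high probability Claim 3.1 holds and $Z,\bar Z\lesssim\log^3d$. None of the events used in this proof involves the labels or the time.

**Agreement on the training data.** Fix $t\ge1$ with $\mathcal E\log^3d\le c$. Write $\Delta W=\sqrt{\eta_1}\,\theta^{(1)}$ and $\Delta v=\sqrt{\eta_2}\,\theta^{(2)}$. Training is then gradient descent with unit step in $\theta$. Take
$$A=[\sqrt{\eta_1}\,\Psi_1U_1,\ \sqrt{\eta_2}\,\Psi_2U_2].$$
Since $U_jU_j^\top=I$, the linear iterates of Appendix B satisfy $\sqrt{\eta_j}\,U_j\omega_t^{(j)}=\beta_j(t)$. Thus $A\omega_t=f_t^{\rm lin}$ on the sample.

We have $\|\Psi_1\|^2\lesssim1/d$ and $\|\Psi_2\|^2\lesssim\vartheta_0^2+\log d/d$. The conditions on the learning rates therefore give $\|A\|\le1/2$.

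On the ball $\|\theta\|\le3\sqrt t$ we have $\|\Delta W\|_F^2\le9\tau_1$ and $\|\Delta v\|^2\le9\tau_2$. Hence
$$t\,\|J(\theta)-A\|^2\le Z(\tau_1\epsilon_1^2+\tau_2\epsilon_2^2)\lesssim\mathcal E\log^3d.$$
For small enough $c$, Theorem B.1 applies with $T=t$. It gives the empirical bound in (3), together with
$$\|\Delta W\|_F^2+\|\beta_1\|^2\lesssim\tau_1,\qquad\|\Delta v\|^2+\|\beta_2\|^2\lesssim\tau_2.\tag{5}$$

**Agreement on the distribution.** For arbitrary $(W,v)$, let
$$e(x)=f(x;W,v)-\psi_1(x)^\top U_1\Delta W-\psi_2(x)^\top U_2\Delta v.$$
Integrating Proposition C.1 along the segment from the initialization gives
$$\|e\|_n^2\le2Z\big(\epsilon_1^2\|\Delta W\|_F^2+\epsilon_2^2\|\Delta v\|^2\big).$$
For a fixed initialization and fixed $(W,v)$, the function $e$ does not depend on $X$. Averaging over $X$ gives the same inequality for $\|e\|_{\mathcal D}^2$, with $\bar Z$ in place of $Z$. This inequality holds for every $(W,v)$, so it holds for the trained weights. By (5), both squared norms of $e$ are $O(\mathcal E\log^3d)$.

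Now $f_t-f_t^{\rm lin}=e+b^\top\psi$, where $\psi=(\psi_1,\psi_2)$ and $\|b\|^2\lesssim\tau_1+\tau_2$. The empirical bounds give $\|b^\top\psi\|_n^2\lesssim\mathcal E\log^3d$. It remains to show that, with high probability,
$$\|b^\top\psi\|_{\mathcal D}^2\le2\|b^\top\psi\|_n^2+\frac{C\log d}n\|b\|^2\quad\text{for all }b.\tag{6}$$

Let $\tilde\psi=\psi\,\mathbf 1\{\rho\le2\}$, which has bounded norm. Put $\Gamma=\mathbb E\tilde\psi\tilde\psi^\top$ and $s=C'\log d/n$. The matrices
$$(\Gamma+sI)^{-1/2}\big(\tilde\psi(x_i)\tilde\psi(x_i)^\top+sI\big)(\Gamma+sI)^{-1/2}$$
have mean $I$ and norm $O(1/s)$. For large $C'$, Lemma A.2 gives $\Gamma\preceq2\,\mathbb E_n\tilde\psi\tilde\psi^\top+sI$ with probability $1-o(1)$. Concentration of $\|x\|$ (see C.6) gives $\mathbb E[\|\psi\|^2\mathbf 1\{\rho>2\}]\le e^{-cd}$. This proves (6), and with it both theorems. ∎

### C.5 Proof of Corollary 3.3

With high probability, the empirical and population second moment matrices of $(x,1)$ have all their eigenvalues of order one. The two norms are therefore equivalent on affine functions, and the nonzero eigenvalues of $\Psi_1\Psi_1^\top$ are of order $1/d$. Hence $f_t^{\rm lin}-f_*^{\rm lin}$ has squared norm $O(e^{-c\tau/d})$ in both norms. Combine this with Theorem 3.2. ∎

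### C.6 Proof of Claim 3.1

Theorem 2.1 of Rudelson and Vershynin (2013) gives $\Pr[|\|x\|-\sqrt d|>s]\le2e^{-cs^2}$. A union bound proves part 1.

Part 2 follows from the subgaussian matrix bound in Appendix A. For the submatrices, take $s^2=Cd\log d$ and a union bound over the at most $n^d$ subsets of size $d$.

For part 3, independence of the coordinates and bounded fourth moments give $\operatorname{Var}(x^\top Bx)\lesssim\|B\|_F^2$ for every $B$. Thus the vectors $\operatorname{vec}(x_ix_i^\top-\Sigma)\mathbf 1\{\rho_i\le2\}$ have a second moment matrix of norm $O(1)$. Their squared norms are $O(d^2)$. Lemma A.2 and part 1 give $\|G\|\lesssim n+d^2\log d$ with the required probability.

Finally, $S^{\odot3}$ is the Gram matrix of the tensors $x_i^{\otimes3}/\|x_i\|^3$. Write
$$x_i^{\otimes3}=x_i\otimes\Sigma+x_i\otimes(x_ix_i^\top-\Sigma).$$
By Lemma A.1,
$$\|S^{\odot3}\|\lesssim\frac{\|\Sigma\|_F^2\|X\|^2+\|G\odot XX^\top\|}{d^3}\lesssim\frac{n+\|G\|}{d^2}\lesssim\frac{n\log d}N.\qquad∎$$

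## D Proof of Theorem 4.1

### D.1 Setup

Write $\eta=\eta_1$, $J=J_1$ and $J_0=J(W(0))$. After swapping twin neurons, we may assume $v_r=1$ for $r\le m/2$. Put
$$\kappa=\frac\eta{d\sqrt m},\qquad\delta=\frac1{\log^2d},\qquad\xi=\sqrt{\frac{d\log d}n},\qquad k=\Big\lceil\frac{\sqrt m}{\log^6d}\Big\rceil.$$
Let $u_r=w_r/\sqrt d$, $\sigma_r=\|u_r-u_r(0)\|$ and $\bar\sigma^2=\frac1m\sum_r\sigma_r^2$. Gradient descent becomes
$$u_r(t+1)=u_r(t)+\kappa v_r\,\mathbb E_n\big[(y-f_t)\,\phi'(u_r(t)^\top x)\,x\big].\tag{7}$$

We work on the intersection of finitely many high-probability events. These include the events stated below as they arise, and the following:

- Claim 3.1 holds, and the empirical second moment matrix of $(x,1)$ is at least $I/2$.
- $\|U_1-U_1^0\|\lesssim m^{-1/2}$, and $|\|u_r(0)\|-1|\le\delta$ for all $r$.
- Proposition C.1 holds with $Z\lesssim\log^3d$, both for the network and for the subnetwork formed by its first $k$ pairs of twins.

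**The labels.** Let $h(z)=\pm\frac12(e^{-1/2}-\cos z)$. This function is even and Lipschitz, with $|h|\le1$ and $\mathbb Eh(g)=0$. Since $\mathbb E[g^2\cos g]=0$, we can choose the sign so that
$$\mu:=\vartheta_1\,\mathbb E[g^2h(g)]>0.$$
We use either independent random signs, or $y=h(a^\top x)$ for a unit vector $a$.

**Lemma D.1.** With high probability, the following holds for all unit vectors $a$, with $y=h(a^\top x)$. We have $\|\mathbb E_n[y\,(x,1)]\|\lesssim\xi$. Moreover, whenever $|a^\top u|\le2\delta$ and $|\|u\|-1|\le2\delta$,
$$\big\|\mathbb E_n[y\,\phi'(u^\top x)\,x]-\mu(a^\top u)a\big\|\lesssim\delta|a^\top u|+\xi.\tag{8}$$

*Proof.* For unit vectors $a,b$ and $\|u\|\le2$, the variable $h(a^\top x)\phi'(u^\top x)b^\top x$ is $O(1)$-subgaussian. Its empirical and population means are $O(1)$-Lipschitz in $(a,u,b)$, because $\|X\|^2\lesssim n$. Hoeffding's inequality on a net of mesh $1/n$ shows that the two means differ by $O(\xi)$ uniformly. The same argument applies to $y\,(x,1)$, whose population mean is zero.

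The population version of the vector in (8) is the gradient in $u$ of $\Phi(s,s')$, where
$$\Phi(s,s')=\mathbb E[h(g)\phi(sg+s'g')],\qquad s=a^\top u,\qquad s'=\|u-sa\|,$$
and $g'$ is an independent copy of $g$. Gaussian smoothing makes $\Phi$ infinitely differentiable near $(0,1)$. It is even in $s$, it vanishes when $s=0$, and $\partial_s^2\Phi(0,1)=\mu$. Hence $\partial_s\Phi=\mu s+O(\delta|s|)$ and $\partial_{s'}\Phi=O(s^2)$. ∎

Random signs also satisfy $\|\mathbb E_n[y\,(x,1)]\|\lesssim\xi$ with high probability, by a second moment computation.

**An energy inequality.** Smoothness of $\phi$, $|y_i|\le1$ and Claim 3.1 give
$$\|J\|\lesssim\frac1{\sqrt d},\qquad\|J(W)-J(W')\|\lesssim\frac{\|W-W'\|_F}{\sqrt{md}},\qquad\|(J(W)-J_0)^\top y\|\lesssim\frac{\|\Delta W\|_F}{d\sqrt m}.\tag{9}$$
The last bound uses $\mathbb E_n[|(u_r-u_r(0))^\top x|\,|b^\top x|]\lesssim\sigma_r\|b\|$.

If the residual at $W$ has norm at most one, the first two bounds give $\|\nabla L(W')-\nabla L(W)\|\le\|W'-W\|_F$ for all $W'$. By induction, each step lowers the loss by at least $\frac\eta2\|\nabla L\|^2$. With $\gamma_t=\langle y,f_t\rangle_n$, this says
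$$\tfrac12\|f_t\|_n^2+\frac\eta2\sum_{j<t}\|\nabla L(W(j))\|^2\le\gamma_t.\tag{10}$$
In particular $\|f_t\|_n\le2$. If $p$ is the empirical projection of $f_t$ onto affine functions, then $|\langle y,p\rangle_n|\lesssim\xi$. Hence $\|f_t-p\|_n\ge\gamma_t-O(\xi)$. Since $\xi$ is polynomially small, it suffices to find a time at which $\gamma_t>\log^{-19}d$.

In each case below we choose a threshold $\gamma\ge\log^{-19}d$ and a horizon $T$ with $\eta T\lesssim\tau_*\log d$. We then **assume for contradiction that $\gamma_t\le\gamma$ for all $t\le T$**. By (10) and Cauchy–Schwarz,
$$\|f_t\|_n^2\le2\gamma,\qquad\sum_r\max_{t\le T}\sigma_r(t)^2\le2\kappa T\gamma\sqrt m.\tag{11}$$
Proposition C.1 then gives $\|J-\Psi_1U_1\|\le\epsilon$ on a ball around $W(0)$ that contains these iterates, where
$$\epsilon^2\lesssim\Big(\frac1N+\frac1{md}+\frac{\kappa T\gamma}{d\sqrt m}\Big)\log^3d.\tag{12}$$
In every case $\kappa T\gamma\le1$, so $\epsilon^2\lesssim\log^3d/\tau_*$.

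**The effect of the output on the neurons.** Define $\mathcal R_r$ by
$$\mathbb E_n[f_t\,\phi'(u_r^\top x)\,x]=\zeta\,\mathbb E_n[f_tx]+\vartheta_1\mathbb E_n[f_t]\,u_r(0)+\mathcal R_r.\tag{13}$$
For $k'\in\{k,m/2\}$ and every $I\subset[k']$,
$$\frac1{k'}\sum_{r\in I}\|\mathcal R_r\|^2\lesssim\Big(\frac dN+\frac1{k'}+\frac1{k'}\sum_{r\in I}\sigma_r^2\Big)\|f_t\|_n^2\log^3d.\tag{14}$$
To see this, take the subnetwork formed by the first $k'$ pairs, and reset its neurons outside $I$ to their initial values. For $r\in I$, the $r$th block of its vector $(J_1-\Psi_1U_1^0)^\top f_t$ is $\mathcal R_r/\sqrt{2k'd}$. Now apply Proposition C.1.

### D.2 Wide Networks

Suppose $N\le d\sqrt m\log^{10}d$, so that $N\le\tau_*\log^{10}d$. Take $T=\lceil\tau_*/\eta\rceil$ and $\gamma=\log^{-19}d$. Let $\Pi=I-U_1^\top U_1$, so that $\|J\Pi\|\le\epsilon$ along the trajectory. We first choose labels such that
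$$\|\Pi J_0^\top y\|^2\gtrsim\frac1{N\log^5d}.\tag{15}$$

*If $n<d^2\log^5d$, take random signs.* Let $M=J_0\Pi J_0^\top$. Chebyshev's inequality over the neurons gives $\|J_0\|_F^2=\mathbb E\phi'(g)^2+o(1)$. Also,
$$\|J_0U_1^\top\|_F\le\|\Psi_1\|_F+\epsilon\sqrt{d+1}=|\zeta|+o(1).$$
Therefore $\operatorname{Tr}M\ge\operatorname{Var}\phi'(g)-o(1)\ge\vartheta_1^2-o(1)$. Over the random signs, $y^\top My$ has mean $\operatorname{Tr}M/n$ and variance at most $2\epsilon^2\operatorname{Tr}M/n^2$. It is thus $\Omega(1/n)$ with high probability, which gives (15).

*If $n\ge d^2\log^5d$, take $y=h(e_1^\top x)$.* Here $\xi\le\delta/\sqrt d$. Let $s_r=e_1^\top u_r$ and $\varsigma_r=\operatorname{sign}s_r(0)$. Up to duplication, the $s_r(0)$ are independent $\mathcal N(0,1/d)$ variables. With high probability,
$$\begin{gathered}\frac1m\sum_rs_r(0)^2\asymp\frac1d,\qquad\frac1{2\sqrt d}\le\frac1m\sum_r|s_r(0)|\le\frac1{\sqrt d},\qquad\max_r|s_r(0)|\lesssim\sqrt{\frac{\log d}d},\\ \Big|\sum_rs_r(0)\Big|\lesssim\sqrt{m/d},\qquad\Big|\sum_r\varsigma_r\Big|\lesssim\sqrt m.\end{gathered}\tag{16}$$
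Let $B=(v_rs_r(0)e_1)_r$, which has norm of order $\sqrt{m/d}$. By (8),
$$J_0^\top y=\mu B/\sqrt{md}+O(\delta/d).$$
By (16), $\|U_1^0B\|\lesssim d^{-1/2}+\sqrt m/d=o(\|B\|)$. Hence $\|U_1B\|=o(\|B\|)$ and $\|\Pi J_0^\top y\|\gtrsim1/d$. This gives (15).

For either choice of labels and all $t\le T$,
$$\|\nabla L(W(t))\|\ge\|\Pi J_0^\top y\|-\|(J-J_0)^\top y\|-\epsilon\|f_t\|_n.$$
The square of the first term on the right is $\Omega(\log^{-15}d/\tau_*)$. By (9), (11) and (12), the squares of the other two are $O(\gamma\log^3d/\tau_*)=O(\log^{-16}d/\tau_*)$. Then (10) gives $\gamma_T\gtrsim\log^{-15}d$, a contradiction.

### D.3 Narrow Networks with Many Samples

Suppose $N>d\sqrt m\log^{10}d$ and $n\ge d^2\log^5d$. Take $y=h(e_1^\top x)$ and $\gamma=\log^{-10}d$. Then $\tau_*=d\sqrt m$, $\sqrt m/d<\gamma$ and $\xi\le\delta/\sqrt d$. We again use (16).

Let
$$\Lambda_t=d^{-1/2}(1+\kappa\mu)^t,$$
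and let $T$ be the first time at which $m^{1/4}\Lambda_T\ge\sqrt\gamma\log d$. Then
$$\kappa T\lesssim\log d,\qquad\Lambda_T\ge\Lambda_0\log d,\qquad m^{1/4}\Lambda_T\le2\sqrt\gamma\log d.$$
By (11) and (12), for $t\le T$,
$$\sqrt m\,\bar\sigma_t^2\lesssim\gamma\log d,\qquad\eta T\epsilon^2\lesssim(\gamma\log d+m^{-1/2})\log^4d=o(1).\tag{17}$$

**Step 1: upper bounds on the movement.** We claim that for $t\le T$,
$$\max_r\sigma_r(t)\le\delta,\qquad\bar\sigma_t\lesssim\Lambda_t,\qquad\|f_t\|_n\lesssim m^{1/4}\Lambda_t.\tag{18}$$
Assume that the first bound holds up to time $t$, and let $j\le t$. By (8) and (16), everywhere on the segment from $W(0)$ to $W(j)$,
$$\sqrt d\,\|J^\top y\|\le(\mu+C\delta)\bar\sigma_j+Cd^{-1/2}.\tag{19}$$
At $W(j)$ we have $\|J\Delta W-f_j\|_n\le2\epsilon\|\Delta W\|_F$ and $\eta\|J\|^2\le1$. Therefore
$$\|\Delta W-\eta J^\top f_j\|_F^2\le\|\Delta W\|_F^2-\eta\|f_j\|_n^2+4\eta\epsilon\|\Delta W\|_F\|f_j\|_n\le(1+4\eta\epsilon^2)\|\Delta W\|_F^2.$$
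Add the remaining part $\eta J^\top y$ of the update and divide by $\sqrt{md}$. This gives
$$\bar\sigma_{j+1}\le(1+\kappa\mu+C\kappa\delta+2\eta\epsilon^2)\bar\sigma_j+C\kappa d^{-1/2}.$$
Since $\kappa T\delta+\eta T\epsilon^2=o(1)$, we obtain $\bar\sigma_j\lesssim\Lambda_j$.

Integrating (19) along the segment gives $\gamma_j\lesssim\sqrt m\,\Lambda_j^2$. Then (10) gives the third bound in (18) at time $j$.

Finally, the vector in (13) has norm $O(\|f_j\|_n)$. Equations (7), (8) and (16) therefore give
$$\sigma_r(j+1)\le(1+\kappa\mu+C\kappa\delta)\sigma_r(j)+C\kappa m^{1/4}\Lambda_j.$$
If $t<T$, it follows that $\sigma_r(t+1)\lesssim\kappa Tm^{1/4}\Lambda_T\lesssim\log^{-3}d$. This is less than $\delta$, which completes the induction.

**Step 2: exponential growth.** Let $P_t=\frac2m\sum_{r\le m/2}\varsigma_rs_r(t)$. By (16), $\Lambda_0/2\le P_0\le\Lambda_0$. By (13), (14) and (16),
$$\Big|\frac2m\sum_{r\le m/2}\varsigma_r\,\mathbb E_n[f_t\,\phi'(u_r^\top x)\,e_1^\top x]\Big|\lesssim\|f_t\|_n\big(d^{-1/2}+m^{-1/2}+\bar\sigma_t\big)\log^{3/2}d.$$
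By (17), (18) and $\sqrt m/d<\gamma$, the right side is $O(\delta\Lambda_t)$. Then (7) and (8) give
$$P_{t+1}\ge(1+\kappa\mu)P_t-C\kappa\delta\Lambda_t.$$
Hence $P_T/\Lambda_T\ge\frac12-C\kappa T\delta\ge\frac14$. It follows that $\sqrt2\,\bar\sigma_T\ge P_T-P_0\gtrsim\Lambda_T$. Thus $\sqrt m\,\bar\sigma_T^2\gtrsim\gamma\log^2d$, which contradicts (17).

### D.4 Narrow Networks with Few Samples

Suppose $N>d\sqrt m\log^{10}d$ and $n<d^2\log^5d$. Then $\tau_*=d\sqrt m$ and $k\le d/\log^{10}d$. Both $\xi$ and $\sqrt{d/N}$ are at most $m^{-1/4}$.

Let $a$ be the unit vector in the direction of $\sum_{r\le k}u_r(0)$. Take $y=h(a^\top x)$, and write $s_r=a^\top u_r$. By Gaussian concentration, this sum has squared norm $(1+o(1))k$. Its inner product with each $u_r(0)$, $r\le k$, is $1+O(\sqrt{k\log d/d})$. Hence
$$s_r(0)=(1+o(1))k^{-1/2}\qquad(r\le k).$$

Let $\gamma=\log^{-19}d$, and let $T$ be the first time at which $(1+\kappa\mu/4)^T\ge d$. Then $\kappa T\lesssim\log d$. Define
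$$I=\{r\le k:\ \sigma_r(t)\le\delta\text{ for all }t\le T\}.$$
By (11), at most $2\kappa T\gamma\sqrt m/\delta^2\le k/2$ indices are excluded. Put
$$V_t^2=\frac1k\sum_{r\in I}s_r(t)^2,\qquad D_t^2=\frac1k\sum_{r\in I}\sigma_r(t)^2.$$
Then $V_0\ge1/(2\sqrt k)$, and $V_t\le2\delta$ for all $t\le T$.

**Step 1: the linear terms have a small total effect.** The first two terms on the right of (13) have norm $O(b_t)$, where $b_t=\sqrt d\,\|\Psi_1^\top f_t\|$. Write $f_t=y-(y-f_t)$ and use $\|J-\Psi_1U_1\|\le\epsilon$. This gives
$$b_t\lesssim\xi+\sqrt d\,\|\nabla L(W(t))\|+\sqrt d\,\epsilon.$$
By (10) and Cauchy–Schwarz,
$$\kappa\sqrt d\sum_{t<T}\|\nabla L(W(t))\|\le\sqrt{2\kappa T\gamma}\,m^{-1/4}.$$
By (12), $\sqrt d\,\epsilon\lesssim m^{-1/4}\log^{3/2}d$. Since $V_0\gtrsim m^{-1/4}\log^3d$, we conclude that
$$\kappa\sum_{t<T}(b_t+\xi)\lesssim m^{-1/4}\log^{5/2}d=o(V_0).\tag{20}$$

**Step 2: exponential growth.** For $r\in I$, the increment in (7) equals $\kappa\mu s_ra$ plus an error. Measure these errors in the norm $(\frac1k\sum_{r\in I}\|\cdot\|^2)^{1/2}$. By (8), (11), (13) and (14), their norm is at most $\kappa e_t$, where
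$$e_t\lesssim\delta(V_t+V_0+D_t)+b_t+\xi.$$
Therefore
$$V_{t+1}\ge(1+\kappa\mu)V_t-\kappa e_t,\qquad D_{t+1}\le D_t+\kappa\mu V_t+\kappa e_t.$$

Let $Q_t=2V_t-D_t$, so that $Q_0=2V_0$. Whenever $Q_t\ge V_0$, we have $V_0+D_t\le2V_t$, and so
$$Q_{t+1}\ge Q_t+\kappa\mu V_t-3\kappa e_t\ge(1+\kappa\mu/4)Q_t-C\kappa(b_t+\xi).$$
By (20) and induction, $Q_t\ge(1+\kappa\mu/4)^tV_0$ for all $t\le T$. Thus $Q_T\ge dV_0\ge1$, whereas $Q_T\le2V_T\le4\delta$. This is a contradiction.

Sections D.2–D.4 cover all admissible $n$ and $m$, which proves Theorem 4.1. ∎
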